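# Trading transparency for restraint in repeated General Lotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a competitor gain by revealing its capabilities when it does not know what resources cost its opponent? We study this question in a repeated General Lotto game. A signaler commits to a signaling policy, and its budget is redrawn independently in each round from an arbitrary non-degenerate prior with finite mean. An adversary with a fixed private per-unit cost responds by investing publicly. In the limit of patient players, we characterize all payoffs that signaling can produce, give a necessary and sufficient condition for it to beat secrecy, and compute the largest gain over all priors, which never exceeds a factor of two. If the adversary's inverse cost has a unimodal distribution, the optimum is approached by revealing everything for as long as the adversary respects an investment cap. One conclusion holds both for patient players and in the one-shot game: secrecy is optimal for every prior if and only if the inverse cost has a nonincreasing density.

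## 1. Introduction

Rivals often tell each other how strong they are. States admit inspectors, and system operators publish audits of their defenses. Such disclosures help an opponent use whatever resources it has. They can pay off only by changing how many resources the opponent acquires.

Paarporn and Brown [2022] showed that this effect can dominate in General Lotto games. In their model, a *signaler* commits to a noisy signal about its budget, as in Bayesian persuasion [Kamenica and Gentzkow, 2011]. An *adversary* then buys resources, and the two compete once. For two budget levels and a restricted class of signals, they found the optimal policy and observed that it can nearly double the signaler's payoff. That policy is tuned to the adversary's exact cost, and its performance is discontinuous in the cost. It was therefore unclear how much of the benefit survives when the cost is unknown, and whether a better use of information could do more than double the payoff.

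In this paper, the adversary's cost is private, and we allow any non-degenerate budget prior with finite mean and any signals. The interaction may also repeat, with independently drawn budgets, so that disclosure can respond to past investments. The one-shot game is the case of discount factor zero. Our contributions are the following.

- We prove a conservation law, valid at every discount factor. Any gain against one adversary type is paid for by losses against types with higher costs. Together with monotonicity and a full-revelation bound, it describes exactly what a signaler can achieve in the patient limit (Theorem 4.1).
- For every such prior and every cost distribution, we give a necessary and sufficient condition for signaling to beat secrecy between patient players (Theorem 4.2).
- We find the optimal policy in the patient limit when the inverse cost is unimodal, which includes the case of a known cost (Theorem 4.3).
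- For every cost distribution, we compute the largest factor, over all priors, by which signaling can raise the payoff in the patient limit (Theorem 4.4).
- We show that exactly the same cost distributions make secrecy optimal for all priors in the one-shot game (Theorem 4.5).

We do not determine the optimal one-shot policy for a given prior.

**Related works:** The closest work is Paarporn and Brown [2022], which builds on the two-budget Lotto equilibria of Paarporn et al. [2021a]. Other studies consider revealing allocations in Lotto games [Paarporn et al., 2021b], disclosure in other contests [Epstein and Mealem, 2013; Zhang and Zhou, 2016], and committed signals of resolve [Sawada et al., 2026]. Baliga and Sjöström [2008] and Coe and Vaynman [2020] analyze the tension between transparency and security in arms control.

Several of our tools come from information and mechanism design. The conservation law rests on the envelope argument of Myerson [1981]. For a privately informed receiver with two actions and linear payoffs, Kolotilin et al. [2017] showed that the implementable utilities are the convex functions lying between those of no disclosure and full disclosure. Theorem 4.1 has the same form, although our receiver chooses from a continuum of investments and our construction uses repetition. Optimization over such sets of functions is studied by Kleiner et al. [2021] and Augias and Uhe [2025]. The single-crossing argument for Theorem 4.3 parallels those for censorship [Kolotilin et al., 2022] and for caps in delegation [Amador and Bagwell, 2013].

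The use of future information as a reward is also known [Ely and Szydlowski, 2020; Ball, 2023; Zhao et al., 2024]. In particular, Li and Lin [2026] show that punishing disobedience by permanent silence suffices in repeated persuasion with independent states. We use this device to screen the adversary's private cost and to solve the resulting Lotto problem.

## 2. Preliminaries on General Lotto games

### 2.1 Complete information Lotto games

Players $\mathcal A$ and $\mathcal B$ have budgets $A,B\ge0$ and contest $n$ battlefields with values $v_j>0$, normalized so that $\sum_jv_j=1$. Each chooses a random allocation in $\mathbb R^n_{\ge0}$ whose expected total is at most its budget. Player $\mathcal A$ collects the battlefields on which its allocation is strictly larger, and $\mathcal B$ collects the rest. This is the tie rule of Paarporn et al. [2021a]. Under it, a signaler with zero budget wins nothing.

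**Theorem 2.1** [Hart, 2008; Kovenock and Roberson, 2021]. *For $A>0$, the equilibrium payoff of $\mathcal A$ is*

$$\pi(A,B)=\begin{cases}1-\dfrac{B}{2A},&B\le A,\\[2mm] \dfrac{A}{2B},&B>A.\end{cases}$$

### 2.2 Lotto games with asymmetric budget uncertainty

Now let $\mathcal A$ privately observe a budget $a$ drawn from a distribution $\nu$ on $[0,\infty)$ with finite mean. Its budget constraint must hold conditionally on $a$, while $B$ is public. We write $\pi(\nu,B)$ for the value of this constant-sum game, which exists by Lemma 5.1. The point mass at $a$ is denoted $\langle a\rangle$. We will use one classical coupling result.

**Theorem 2.2** [Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A]. *Let $X$ and $a$ be nonnegative integrable random variables with $\mathbb E\min\{X,t\}\le\mathbb E\min\{a,t\}$ for all $t\ge0$. Then they can be coupled so that $\mathbb E[X\mid a]\le a$.*

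## 3. The repeated signaling General Lotto game

Player $\mathcal B$ has a per-unit cost $c>0$, and we call $\theta=1/c$ its *type*. Equivalently, $\theta$ is its valuation of the battlefields in units of resources. The type is drawn once, from a distribution function $H$ on $(0,\infty)$, and only $\mathcal B$ observes it. A known cost corresponds to a point mass.

**Assumption 1.** The budgets $a_0,a_1,\dots$ of $\mathcal A$ are independent of each other and of $\theta$. Their common distribution $\mu$, the *prior*, has finite mean and is not a point mass.

Let $p=\mu((0,\infty))$. Before play, $\mathcal A$ publicly commits to a *signaling policy*. This is a measurable rule that specifies the distribution of each round's signal, given the current budget and all past signals and investments. Round $k=0,1,\dots$ has three stages.

**Stage 1:** The budget $a_k$ is drawn and a signal is sent. Player $\mathcal B$ forms the posterior $\nu_k$.

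**Stage 2:** Player $\mathcal B$ publicly buys $B_k\ge0$ resources for this round and pays $cB_k$.

**Stage 3:** The Lotto game is played. Player $\mathcal A$ receives $\pi(\nu_k,B_k)$ in expectation, and $\mathcal B$ receives the remainder.

For a common discount factor $\delta\in[0,1)$, set

$$W=(1-\delta)\,\mathbb E\sum_k\delta^k\pi(\nu_k,B_k),\qquad K=(1-\delta)\,\mathbb E\sum_k\delta^kB_k .$$

The payoffs are $W$ for $\mathcal A$ and $1-W-cK$ for $\mathcal B$. Thus type $\theta$ minimizes its *loss* $\theta W+K$. When $\delta=0$, the timing is that of Paarporn and Brown [2022].

**Definition 1.** An *outcome* is a signaling policy together with a loss-minimizing investment strategy for every type. Its *profile* is the function $w(\theta)$ that gives $\mathcal A$'s payoff against type $\theta$. The *value of signaling* $\Pi^*_\delta$ is the supremum of $\int w\,dH$ over all outcomes.

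The least one-round loss under belief $\nu$ is

$$L_\nu(\theta)=\min_{B\ge0}\{\theta\pi(\nu,B)+B\}.$$

This function is concave. Its left derivative is $\mathcal A$'s payoff when $\mathcal B$ makes its smallest optimal investment, which is the choice most favorable to $\mathcal A$. For a known budget $A$, Theorem 2.1 gives the loss and payoff

$$\ell_A(\theta)=\min\{\theta,\sqrt{2A\theta}\},\qquad w_A(\theta)=\begin{cases}1,&\theta\le2A,\\ \sqrt{A/(2\theta)},&\theta>2A.\end{cases}\tag{1}$$

**Definition 2.** The losses under *no signaling* and *full revelation* are $L^{\rm ns}=L_\mu$ and $L^{\rm fr}=\int\ell_a\,d\mu(a)$. Their left derivatives are $w^{\rm ns}$ and $w^{\rm fr}$. The benchmark payoff is $\Pi^{\rm ns}=\int w^{\rm ns}dH$.

Never investing yields the loss $p\theta$. Let $\theta^{\rm ns}$ and $\theta^{\rm fr}$ be the largest $\theta\ge0$ at which $L^{\rm ns}$ and $L^{\rm fr}$, respectively, equal $p\theta$. These are the highest types that the two policies always deter. By (1), $\theta^{\rm fr}$ is twice the essential infimum of the positive budgets.

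## 4. Main results

Assumption 1 is in force throughout. Let $\mathcal W$ be the set of nonincreasing, left-continuous functions $w:(0,\infty)\to[0,1]$ such that

$$L^{\rm fr}(\theta)\ \le\ \int_0^\theta w(t)\,dt\ \le\ L^{\rm ns}(\theta)\qquad\text{for all }\theta>0.\tag{2}$$

**Theorem 4.1 (attainable payoffs).**

1. *For every $\delta\in[0,1)$, the profile of every outcome is nonincreasing and satisfies (2).*
2. *Every $w\in\mathcal W$ is the pointwise limit, as $\delta\to1$, of profiles of outcomes.*
3. *The maximum $\Pi^*=\max_{w\in\mathcal W}\int w\,dH$ exists. Moreover, $\Pi^*_\delta\le\Pi^*$ for all $\delta$, and $\Pi^*_\delta\to\Pi^*$ as $\delta\to1$.*

Hence signaling helps at some discount factor exactly when $\Pi^*>\Pi^{\rm ns}$, and it then helps for all $\delta$ near one.

**Theorem 4.2 (when signaling helps).** *Let $\hat H$ be the least concave majorant of $H$ on $[\theta^{\rm fr},\infty)$. Then $\Pi^*>\Pi^{\rm ns}$ if and only if*

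$$\hat H(\theta)>H(\theta)\quad\text{for some }\theta\ge\theta^{\rm ns}.$$

*In particular, signaling never helps if $H$ is concave. If the type $\theta$ is known, then $\Pi^*>\Pi^{\rm ns}$ if and only if $\theta>\theta^{\rm ns}$.*

To describe optimal policies, take $\tau\ge0$ and $\xi\in[0,1]$ and consider the schedule

$$b(a)=\begin{cases}\sqrt{a\tau/2},&a<\tau/2,\\ \xi a,&a=\tau/2,\\ 0,&a>\tau/2.\end{cases}\tag{3}$$

This is an optimal investment for a fully informed adversary of type $\tau$. For $C\ge0$, let $b_C$ be the schedule with $\int b_C\,d\mu=C$. Let $\tau_C$ be the least $\tau$ that yields it, and put $P_C=\int\pi(a,b_C(a))\,d\mu$.

The *cap policy* of level $C$ reveals the budget exactly in each round. If ever $B_k>b_C(a_k)$, it reveals nothing from then on. Define

$$w^C(\theta)=\begin{cases}w^{\rm fr}(\theta),&\theta\le\tau_C,\\ P_C,&\tau_C<\theta\le\bar\tau_C,\\ w^{\rm ns}(\theta),&\theta>\bar\tau_C,\end{cases}$$

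where $\bar\tau_C$ is the largest $\theta\ge0$ with $\theta P_C+C\le L^{\rm ns}(\theta)$.

We call $H$ *unimodal* with mode $m\ge0$ if it is convex on $[0,m)$ and concave on $[m,\infty)$. Point masses, lognormal distributions and all log-concave densities qualify.

**Theorem 4.3 (optimal policy).**

1. *Under the cap policy of level $C$, the profile converges to $w^C$ as $\delta\to1$, at every continuity point of $w^C$.*
2. *If $H$ is unimodal, then $\Pi^*=\max_{C\ge0}\int w^C\,dH$. Cap policies come arbitrarily close to this payoff as $\delta\to1$.*
3. *If $\theta$ is known, then $\Pi^*=P_{C^*}$, where $C^*$ is the least $C$ with $\theta P_C+C\le L^{\rm ns}(\theta)$. If also $\mu$ has bounded support, then for all sufficiently large $\theta$,*

$$\frac{\Pi^*}{\Pi^{\rm ns}}=1+\sqrt{\frac{\operatorname{Var}(\sqrt a)}{\mathbb E\,a}}.\tag{4}$$

Next, let $\bar H$ be the least concave majorant of $H$ on $[0,\infty)$. It is again a distribution function. Define

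$$\Gamma(H)=\sup_{A>0}\ \frac{\int w_A\,d\bar H}{\int w_A\,dH}.$$

**Theorem 4.4 (largest gain).** *For every $H$,*

$$\sup_\mu\frac{\Pi^*}{\Pi^{\rm ns}}=\Gamma(H)\le2,$$

*and priors with two budget levels approach the supremum. If $H$ is unimodal with a positive mode, then*

$$\Gamma(H)=\frac{\int\theta^{-1/2}\,d\bar H}{\int\theta^{-1/2}\,dH}.\tag{5}$$

**Theorem 4.5 (the one-shot game).** *Let $\delta=0$. Not signaling is optimal for every prior if and only if $H$ is concave. If $H$ is not concave, a binary signal strictly helps for some prior with three budget levels. If $H$ is unimodal with a positive mode, then*

$$\frac{2\sqrt{\Gamma(H)}}{1+\sqrt{\Gamma(H)}}\ \le\ \sup_\mu\frac{\Pi^*_0}{\Pi^{\rm ns}}\ \le\ \Gamma(H).$$

*Discussion of main results:* The upper bound in (2) says that $\int_0^\theta(w-w^{\rm ns})\le0$ for every $\theta$. This is the conservation law. Concavity of $H$ means that $\theta$ has a nonincreasing density, as when it is exponential or uniform on $[0,\bar\theta]$. The losses then always weigh at least as much as the gains. This remains true of policies that try to learn the cost from past investments.

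The doubling found by Paarporn and Brown [2022] is the extreme case of Theorem 4.4. If $\theta$ is uniform on $[\theta_1,\theta_2]$, then (5) gives

$$\Gamma(H)=1+\sqrt{\theta_1/\theta_2}.$$

The largest gain therefore falls continuously from two to one as the signaler's knowledge of the cost worsens.

Repetition changes when and how one should reveal. With a known cost, a patient signaler gains whenever secrecy fails to deter the adversary, and it needs no noisy signals. Consider the budgets $1.2$ and $0.5$ used by Paarporn and Brown [2022], with equal probabilities. They find no benefit from signaling when resources are cheap. For sufficiently cheap resources, (4) gives an improvement of about $21\%$.

## 5. Analysis

We first solve the investment problem for an arbitrary belief. We then study policies enforced by the threat of silence, and finally prove the theorems.

### 5.1 Optimal investment level

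For $b>0$, let $f_\nu(b)=\int\min\{1,a/(2b)\}\,d\nu$, and let $f_\nu(0)=\nu((0,\infty))$. This function is linear in $\nu$. In $b$, it is continuous and decreases to zero.

**Lemma 5.1.** *The value $\pi(\nu,\cdot)$ exists and is the convex envelope of $f_\nu$. Moreover,*

$$L_\nu(\theta)=\min_{b\ge0}\{\theta f_\nu(b)+b\}.\tag{6}$$

*Proof.* Suppose one player allocates $(v_jY)_j$ for a scalar random variable $Y$. Any allocation $(x_j)_j$ of the opponent then performs like the scalar $x_J/v_J$, where $J=j$ with probability $v_j$. This scalar has mean $\mathbb E\sum_jx_j$. It therefore suffices to establish both players' guarantees on one battlefield.

If $\mathcal B$ allocates uniformly on $[0,2b]$, then $\mathcal A$ obtains at most $f_\nu(b)$. By mixing over $b$, player $\mathcal B$ holds $\mathcal A$ to the convex envelope.

Conversely, fix $\theta$ and let $M\le\theta$ be the right side of (6). Let $X$ have density $1/\theta$ on $[0,M]$, with its remaining mass at $0$. For $0<t\le M$,

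$$\mathbb E\min\{X,t\}=t\,\frac{M-t/2}{\theta}\le t f_\nu(t/2)=\mathbb E\min\{a,t\}.$$

The left side is constant for $t\ge M$, so the inequality holds for all $t$. By Theorem 2.2, $\mathcal A$ can play $X$. Since $\mathbb P(X>y)\ge(M-y)/\theta$ for all $y\ge0$, this guarantees $(M-B)/\theta$.

That guarantee is the greatest affine minorant of $f_\nu$ with slope $-1/\theta$. Its supremum over $\theta$ is the convex envelope, so the two guarantees agree. Finally, $(M-B)/\theta\le\pi(\nu,B)\le f_\nu(B)$ gives (6). ∎

The next lemma shows that secrecy about one budget distribution is equivalent to full revelation of another, for all adversary types at once.

**Lemma 5.2 (equivalent budgets).** *Let $S(u)$ be the integral over $[0,u]$ of the quantile function of $\nu$. Let $R$ be the greatest convex minorant of $\sqrt S$ on $[0,1]$, and put $A(u)=R'(u)^2$. Then*

$$L_\nu(\theta)=\int_0^1\ell_{A(u)}(\theta)\,du\qquad\text{for all }\theta>0.$$

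*The left derivative of $L_\nu$ is $\int_0^1w_{A(u)}\,du$.*

*Proof.* We have $\mathbb E\min\{a,t\}=\min_u\{S(u)+t(1-u)\}$. Substituting into (6) and minimizing over $b$ first gives

$$L_\nu(\theta)=\min_{u\in[0,1]}\big\{\theta(1-u)+\sqrt{2\theta}\sqrt{S(u)}\big\}.$$

Replacing $\sqrt S$ by its convex minorant does not change this minimum. Since $R(0)=0$ and $R'$ is nonnegative and nondecreasing, the minimum equals $\int_0^1\min\{\theta,\sqrt{2\theta}R'(u)\}\,du$. The last claim follows by bounded convergence. ∎

For example, take $\nu=(1-q)\langle0\rangle+q\langle qA\rangle$. Then $\sqrt S$ vanishes on $[0,1-q]$ and rises concavely to $q\sqrt A$. Hence

$$L_\nu=q\,\ell_A.\tag{7}$$

**Lemma 5.3.** *Both $L^{\rm fr}$ and $L^{\rm ns}$ have slope $p$ at zero. Each equals $p\theta$ up to its threshold, $\theta^{\rm fr}$ or $\theta^{\rm ns}$, and is strictly concave afterwards. Also $L^{\rm fr}\le L^{\rm ns}\le\sqrt{2\theta\,\mathbb Ea}$, and the first inequality is strict for $\theta>\theta^{\rm fr}$.*

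*Proof.* The slopes at zero follow from (1) and (6). Both functions are averages of functions $\ell_A$, which gives their shape. The bound $\sqrt{2\theta\,\mathbb Ea}$ is the choice $u=1$ in the previous proof.

By (6), $L^{\rm fr}(\theta)\le L^{\rm ns}(\theta)$. Equality requires a single $b$ that minimizes $\theta f_{\langle a\rangle}(b)+b$ for almost every $a$. A positive minimizer must equal $\sqrt{a\theta/2}$, which would make $\mu$ a point mass. So equality requires $b=0$, and then $L^{\rm fr}(\theta)=p\theta$. ∎

### 5.2 Trigger policies

A *plan* consists of a one-round signal $s$, with posterior $\nu_s$, and compact intervals $I_s$ of permitted investments, with $\mathbb E\min I_s<\infty$. The loss from complying with it is

$$\lambda(\theta)=\mathbb E\,\lambda_s,\qquad\lambda_s=\min_{B\in I_s}\{\theta\pi(\nu_s,B)+B\}.$$

Its *trigger policy* uses this signal in every round until an investment falls outside $I_s$, and reveals nothing afterwards.

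**Lemma 5.4.** *Under a trigger policy, every type has an optimal strategy. Its loss is at most $\min\{\lambda(\theta),L^{\rm ns}(\theta)\}$ and converges to this number as $\delta\to1$.*

*Proof.* Fix $\theta$ and write $N=L^{\rm ns}(\theta)$ and $L_s=L_{\nu_s}(\theta)$. By (6), $\mathbb EL_s\le N$. Let $X$ be the fixed point of the monotone contraction

$$X\mapsto\mathbb E\min\{(1-\delta)\lambda_s+\delta X,\ (1-\delta)L_s+\delta N\}.$$

This map sends $\lambda$ to at most $\lambda$, and $N$ to at most $N$. Hence $X\le\min\{\lambda,N\}$.

Because $X\le N$, the second term is strictly smaller than the first only when no unconstrained optimal investment lies in $I_s$. The fixed-point equation is therefore the adversary's Bellman equation before any violation, and its minimum is attained. The loss after a violation is $N$. Thus $X$ is the optimal loss, and a stationary strategy achieves it.

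Rearranging the equation gives

$$X=\lambda-\mathbb E\Big[\lambda_s-L_s-\frac{\delta}{1-\delta}(N-X)\Big]_+.$$

Take any sequence $\delta\to1$ along which $X$ converges. If the limit is below $N$, dominated convergence shows that it equals $\lambda$. Together with $X\le\min\{\lambda,N\}$, this proves the claim. ∎

We now return to the schedules (3). By Theorem 2.1, $b(a)$ minimizes $\tau\pi(a,B)+B$. The mean of $b$ is nondecreasing in $\tau$ and runs from $0$ to $\infty$, with $\xi$ filling the jumps. So $b_C$ exists for every $C\ge0$, and $\tau_C$ is nondecreasing. The line

$$\Lambda_C(\theta)=\theta P_C+C$$

lies above $L^{\rm fr}$ and touches it at $\tau_C$. In particular, $\tau_0=0$ and $P_0=p$.

**Lemma 5.5.** *Let $C\ge0$ and suppose $\theta P+C\ge L^{\rm fr}(\theta)$ for all $\theta>0$. Then $P\ge P_C$. If also $\theta_0P+C\le L^{\rm ns}(\theta_0)$ for some $\theta_0>0$, then some plan has $\lambda(\theta)=\theta P+C$ for all $\theta$.*

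*Proof.* For the first claim, evaluate at $\tau_C$ if $C>0$, and let $\theta\to0$ if $C=0$.

The second hypothesis gives $P\le\pi(\mu,C)$. Hence $P=qP_C+(1-q)\pi(\mu,C)$ for some $q\in[0,1]$. With probability $q$, reveal $a$ and permit only $b_C(a)$. Otherwise, send a blank signal and permit only $C$. ∎

It follows that $P_C=\sup_{\theta>0}(L^{\rm fr}(\theta)-C)/\theta$. Thus $P_C$ is convex, continuous and nonincreasing in $C$.

### 5.3 Proof of Theorem 4.1

**Part 1.** Fix an outcome, and let $L(\theta)$ be the loss of type $\theta$. It is an infimum of affine functions of $\theta$, so it is concave. Every type can copy the strategy of type $\theta$, so $w(\theta)$ is a supergradient of $L$ at $\theta$. Since $0\le L(\theta)\le\theta$, the profile is nonincreasing and $L(\theta)=\int_0^\theta w$.

Conditionally on the past, the posterior $\nu_k$ averages to $\mu$. Investing a constant $b$ therefore yields a loss of at most $\theta f_\mu(b)+b$, so $L\le L^{\rm ns}$. Under any strategy, the loss in round $k$ is at least $L_{\nu_k}(\theta)$. By (6), this is at least $\int\ell_a(\theta)\,d\nu_k$. Taking expectations gives $L\ge L^{\rm fr}$.

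**Part 2.** We use a standard fact: if concave functions converge pointwise, then limits of their supergradients at an interior point are supergradients of the limit.

Fix $w\in\mathcal W$, a number $\varepsilon\in(0,1)$, and distinct types $\theta_1,\dots,\theta_J>\theta^{\rm fr}$. Put

$$w_\varepsilon=(1-\varepsilon)w+\varepsilon w^{\rm fr},\qquad L_\varepsilon(\theta)=\int_0^\theta w_\varepsilon .$$

Then $L_\varepsilon\ge L^{\rm fr}$. By Lemma 5.3, on $(\theta^{\rm fr},\infty)$ the function $L_\varepsilon$ is strictly concave and strictly below $L^{\rm ns}$. Let $\lambda^j$ be its supporting line at $\theta_j$ with slope $w_\varepsilon(\theta_j)$. By Lemma 5.5, $\lambda^j$ is the compliance loss of some plan $j$.

Consider the following policy. Nothing is revealed in round $0$. If $B_0=j\in\{1,\dots,J\}$, the trigger policy of plan $j$ starts in round $1$. Otherwise nothing is ever revealed.

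By Lemma 5.4, each trigger policy is at least as good for $\mathcal B$ as silence. So $\mathcal B$ need only compare the first investments $1,\dots,J$ with its one-round optimum, and optimal strategies exist. As $\delta\to1$, the loss converges pointwise to

$$\min\{L^{\rm ns},\lambda^1,\dots,\lambda^J\}.$$

At $\theta_j$, the line $\lambda^j$ is strictly below every other term. Hence the profile at $\theta_j$ converges to $w_\varepsilon(\theta_j)$, which is within $\varepsilon$ of $w(\theta_j)$.

Choose a countable dense subset of $(\theta^{\rm fr},\infty)$ that contains the discontinuities of $w$ in that interval. Let the finite set of types increase to this subset, and let $\varepsilon\to0$, both sufficiently slowly as $\delta\to1$. The profiles converge to $w$ on the subset. By monotonicity, they converge on all of $(\theta^{\rm fr},\infty)$.

For $\theta\le\theta^{\rm fr}$, never investing attains the lower bound $L^{\rm fr}(\theta)=p\theta$. We assign this strategy to these types. It gives $\mathcal A$ the payoff $p$, which equals $w(\theta)$ by (2).

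**Part 3.** By Helly's theorem, a maximizing sequence in $\mathcal W$ has a subsequence $w_n$ that converges to some $w\in\mathcal W$ at its continuity points. Monotonicity and left continuity give $\limsup w_n\le w$ everywhere. By Fatou's lemma, $w$ is a maximizer.

By Part 1, every profile is bounded above by its left-continuous version, which lies in $\mathcal W$. So $\Pi^*_\delta\le\Pi^*$. Part 2 and bounded convergence give $\Pi^*_\delta\to\Pi^*$. ∎

### 5.4 Proof of Theorem 4.2

By (2) and Lemma 5.3, each $w\in\mathcal W$ starts at $p$, equals $p$ up to $\theta^{\rm fr}$, and tends to zero. Thus $w(\theta)=\eta_w([\theta,\infty))$ for a measure $\eta_w$ of mass $p$ carried by $[\theta^{\rm fr},\infty)$. Fubini's theorem gives

$$\int_0^\theta w=\int\min\{\theta,t\}\,d\eta_w(t),\qquad\int w\,dH=\int H\,d\eta_w.\tag{8}$$

Let $\eta$ be the measure of $w^{\rm ns}$. By Lemma 5.3, it is carried by $[\theta^{\rm ns},\infty)$ and gives positive mass to every nondegenerate subinterval.

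**Necessity.** The function $\hat H$ is bounded, concave and nondecreasing. It is continuous at $\theta^{\rm fr}$ because $H$ is right-continuous. It is therefore a constant plus a positive mixture of the functions $t\mapsto\min\{\theta,t\}-\theta^{\rm fr}$ with $\theta>\theta^{\rm fr}$. By (2) and (8), every $w\in\mathcal W$ satisfies

$$\int w\,dH\le\int\hat H\,d\eta_w\le\int\hat H\,d\eta.\tag{9}$$

If $\hat H=H$ on $[\theta^{\rm ns},\infty)$, the right side equals $\Pi^{\rm ns}$.

**Sufficiency.** Suppose $\hat H(\theta)>H(\theta)$ with $\theta\ge\theta^{\rm ns}$. Then there are $\alpha<\theta<\beta$, with $\alpha\ge\theta^{\rm fr}$, such that the chord of $H$ over $[\alpha,\beta]$ exceeds $H$ at $\theta$. Increasing $\alpha$ slightly, we may assume $\alpha>\theta^{\rm fr}$. By right continuity, the chord exceeds $H$ on a nondegenerate interval $I=[\theta,\theta']\subset(\alpha,\beta)$, and $\eta(I)>0$.

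Move a fraction $\varepsilon$ of the mass at each point of $I$ to $\{\alpha,\beta\}$, preserving its mean. This strictly increases $\int H\,d\eta$. The first integral in (8) is unchanged outside $(\alpha,\beta)$, and inside it decreases by at most $\varepsilon\beta$. By Lemma 5.3, $L^{\rm ns}-L^{\rm fr}$ has a positive minimum on $[\alpha,\beta]$. So for small $\varepsilon$ the new profile lies in $\mathcal W$, and $\Pi^*>\Pi^{\rm ns}$.

If $H$ is concave, then $\hat H=H$. If $H$ is a point mass at $\theta$, then $\hat H>H$ exactly on $(\theta^{\rm fr},\theta)$. Since $\theta^{\rm fr}\le\theta^{\rm ns}$, both special cases follow. ∎

### 5.5 Proof of Theorem 4.3

**Part 1.** The cap policy is the trigger policy with full revelation and $I_a=[0,b_C(a)]$. A type $\theta\le\tau_C$ has an unconstrained optimum in $I_a$. For $\theta>\tau_C$ and $B\le b=b_C(a)$,

$$\theta\,[\pi(a,B)-\pi(a,b)]\ \ge\ \tau_C\,[\pi(a,B)-\pi(a,b)]\ \ge\ b-B,$$

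so the best permitted investment is the cap itself.

The compliance loss $\lambda^C$ therefore equals $L^{\rm fr}$ up to $\tau_C$ and $\Lambda_C$ afterwards. By Lemma 5.4, the loss converges to $L^C=\min\{\lambda^C,L^{\rm ns}\}$. The left derivative of $L^C$ is $w^C$, which lies in $\mathcal W$. Convergence of supergradients proves the claim.

**Part 2.** If $m=0$, then $H$ is concave and $w^0=w^{\rm ns}$ is optimal. Let $m>0$, fix $w\in\mathcal W$, and put $L(\theta)=\int_0^\theta w$. We find a cap that does at least as well.

Consider the closed set of levels $C$ with $\Lambda_C(m)\le L(m)$. It contains the level of the schedule $(\tau,\xi)=(m,0)$, for which $\Lambda_C(m)=L^{\rm fr}(m)$. It also contains $L(m)-mw(m)$, by Lemma 5.5 applied to the supporting line of $L$ at $m$. Let $C$ be its least element. Since $\Lambda_0(m)=pm\ge L(m)$, continuity and these two comparisons give

$$\Lambda_C(m)=L(m),\qquad\tau_C\le m,\qquad P_C\ge w(m).\tag{10}$$

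We compare $L^C$ with $L$ on three intervals.

- On $[0,\tau_C]$, we have $L^C=L^{\rm fr}\le L$.
- On $[\tau_C,m]$, the line $\Lambda_C$ is at most $L$ at both endpoints. By concavity, $L^C=\Lambda_C\le L$, with equality at $m$.
- On $[m,\infty)$, (10) gives $\Lambda_C\ge L$. Also $L^{\rm ns}\ge L$, so $L^C\ge L$.

Thus $w^C-w$ has a nonnegative integral over every interval with $m$ as an endpoint, and $w^C(m)\ge w(m)$. A unimodal distribution is a mixture of uniform distributions on such intervals and the point mass at $m$. Hence $\int w^C\,dH\ge\int w\,dH$, which proves the formula for $\Pi^*$.

It remains to approach this payoff with cap policies. If $H$ has no atom, Part 1 suffices. Otherwise its only atom is at $m$. Take the optimal level $C$ constructed in (10).

If $m\le\theta^{\rm fr}$, type $m$ may be assigned zero investment, and Part 1 again suffices. Suppose $m>\theta^{\rm fr}$, so that $L^{\rm fr}(m)<L^{\rm ns}(m)$. Since $C$ is at most the level of the schedule $(m,0)$, we have $w^C(m)=P_C$. There are two cases.

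- If $\Lambda_C(m)<L^{\rm ns}(m)$, then $m<\bar\tau_C$. Put $C'=C$.
- If $\Lambda_C(m)=L^{\rm ns}(m)$, take $C'$ slightly above $C$. The convex function $C'\mapsto\Lambda_{C'}(m)$ takes the smaller value $L^{\rm fr}(m)$ at a higher level. Hence $\Lambda_{C'}(m)<L^{\rm ns}(m)$ and $m<\bar\tau_{C'}$.

In both cases, Part 1 and monotonicity show that the limiting payoff against type $m$ under level $C'$ is at least $P_{C'}$. As $C'\downarrow C$, we have $P_{C'}\to P_C$. The schedules $b_{C'}$ decrease to $b_C$ almost everywhere, so $L^{C'}\to L^C$ and $w^{C'}\to w^C$ outside a countable set. The payoffs therefore approach $\Pi^*$.

**Part 3.** Take $m=\theta$. For any $w\in\mathcal W$, the level in (10) is at least $C^*$, so $w(\theta)\le P_{C^*}$. Also $\theta\le\bar\tau_{C^*}$, so $w^{C^*}(\theta)\ge P_{C^*}$. Hence $\Pi^*=P_{C^*}$.

Now suppose $a\le a_{\max}$, and let $\kappa=(\mathbb E\sqrt a)^2/\mathbb Ea\in(0,1)$. In Lemma 5.2, $R'\le a_{\max}/\sqrt{\mathbb Ea}$. So for large $\theta$,

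$$L^{\rm ns}(\theta)=\sqrt{2\theta\,\mathbb Ea},\qquad\Pi^{\rm ns}=\sqrt{\mathbb Ea/(2\theta)}.$$

For large $C$, (3) gives $P_C=\kappa\,\mathbb Ea/(2C)$. With these expressions, the roots of $\theta P_C+C=L^{\rm ns}(\theta)$ are

$$C=(1\pm\sqrt{1-\kappa})\sqrt{\theta\,\mathbb Ea/2}.$$

Both are large when $\theta$ is. By convexity, the smaller one is $C^*$. Then $P_{C^*}=(1+\sqrt{1-\kappa})\,\Pi^{\rm ns}$, which is (4). ∎

### 5.6 Proof of Theorem 4.4

**Upper bound.** We have $\hat H\le\bar H$. By (9) and Lemma 5.2,

$$\Pi^*\le\int w^{\rm ns}\,d\bar H=\int_0^1\!\!\int w_{A(u)}\,d\bar H\,du\le\Gamma(H)\int_0^1\!\!\int w_{A(u)}\,dH\,du=\Gamma(H)\,\Pi^{\rm ns}.$$

Let $\eta_A$ be the probability measure with $\eta_A([\theta,\infty))=w_A(\theta)$. The function $t\mapsto\int\min\{1,t/\theta\}\,dH(\theta)$ is a concave majorant of $H$, so it dominates $\bar H$. By (8) and (1),

$$\int w_A\,d\bar H=\int\bar H\,d\eta_A\le\int\frac{\ell_A(\theta)}{\theta}\,dH\le2\int w_A\,dH.$$

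Hence $\Gamma(H)\le2$.

**Lower bound.** Fix $A>0$ and take $\mu=(1-q)\langle0\rangle+q\langle qA\rangle$. By (7), $L^{\rm ns}=q\ell_A$, while $L^{\rm fr}=q\ell_{qA}$.

Let $Z$ be a finite set of positive rationals, with least element $\alpha$ and greatest element $\beta$. Let $H_Z$ be the least concave function on $[\alpha,\beta]$ that dominates $H$ on $Z$. It is piecewise linear and equals $H$ at its vertices.

Form $\eta'$ from $\eta_A$ by moving the mass at each point of $[\alpha,\beta]$ to the adjacent vertices, preserving its mean. Let $L'(\theta)=\int\min\{\theta,t\}\,d\eta'(t)$ and $\alpha_0=\min\{\alpha,2A\}$. Then $L'\le\ell_A$, and:

- $L'(\theta)=\theta$ for $\theta\le\alpha_0$;
- $L'(\theta)\ge\alpha_0$ for $\theta\in[\alpha_0,\beta]$;
- $L'(\theta)=\ell_A(\theta)$ for $\theta\ge\beta$.

Consequently $L'\ge\ell_{qA}$ once $\sqrt{2qA\beta}\le\alpha_0$. For such $q$, the measure $q\eta'$ defines a member of $\mathcal W$, and

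$$\frac{\Pi^*}{\Pi^{\rm ns}}\ge\frac{\int H\,d\eta'}{\int w_A\,dH}\ge\frac{\int_{[\alpha,\beta]}H_Z\,d\eta_A}{\int w_A\,dH}.$$

As $Z$ increases to all positive rationals, $H_Z$ increases to $\bar H$, by right continuity of $H$. The last numerator therefore tends to $\int w_A\,d\bar H$. Taking the supremum over $A$ gives $\Gamma(H)$.

**The unimodal case.** Put $z=\sqrt{2A}$. The measure $\eta_A$ has an atom of mass $1/2$ at $z^2$, and density $z\theta^{-3/2}/4$ above it. Define

$$\gamma(z)=\int w_{z^2/2}\,dH=\frac{H(z^2)}2+\frac z4\int_{z^2}^\infty H(\theta)\theta^{-3/2}\,d\theta,\qquad\varphi(z)=\frac{\gamma(z)}z.\tag{11}$$

Define $\bar\varphi$ in the same way from $\bar H$.

If $H$ is unimodal with $m>0$, then $H(\theta)/\theta$ attains its maximum at some $\beta\ge m$ and is nondecreasing on $(0,\beta]$. Thus $\bar H$ is linear on $[0,\beta]$ and equals $H$ afterwards. Integration by parts gives $\varphi(0+)=\frac12\int\theta^{-1/2}dH$, which is finite. For $z^2\le\beta$, monotonicity of $H(\theta)/\theta$ gives

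$$\varphi(z)-\varphi(0+)=\frac{H(z^2)}{2z}-\frac14\int_0^{z^2}H(\theta)\theta^{-3/2}\,d\theta\ \ge0,$$

with equality when $H$ is replaced by $\bar H$. Also $\bar\varphi=\varphi$ for $z^2\ge\beta$. Therefore

$$\varphi(0+)\le\varphi(z)\le\bar\varphi(z)=\bar\varphi(0+)=\varphi(\sqrt\beta)\qquad(0<z\le\sqrt\beta).\tag{12}$$

Hence $\Gamma(H)=\bar\varphi(0+)/\varphi(0+)$, which is (5). ∎

### 5.7 Proof of Theorem 4.5

Since $\Pi^*_0\le\Pi^*$, Theorem 4.2 settles the case of concave $H$, and Theorem 4.4 gives the upper bound. The remaining claims use one family of priors.

Fix $0<\varepsilon<z_1<z_2$ and $r\in(0,1)$, and let

$$\nu_i=\Big(1-\frac\varepsilon{z_i}\Big)\langle0\rangle+\frac\varepsilon{z_i}\Big\langle\frac{\varepsilon z_i}2\Big\rangle,\qquad\mu=r^2\nu_1+(1-r^2)\nu_2 .$$

A binary signal splits $\mu$ into the posteriors $\nu_1$ and $\nu_2$. It tells the adversary how large the budget is if it is positive, and it leaves the expected budget unchanged. By (7), it earns

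$$\varepsilon\big[r^2\varphi(z_1)+(1-r^2)\varphi(z_2)\big].\tag{13}$$

To compute $\Pi^{\rm ns}$, we apply Lemma 5.2 to $\mu$. The function $\sqrt{2S}$ is first zero. It then rises concavely by $r\varepsilon$ over an interval of length $r^2\varepsilon/z_1$. Finally, it rises concavely by $(1-r)\varepsilon$ over an interval of length $(1-r^2)\varepsilon/z_2$. The two chords have slopes

$$x=\frac{z_1}r,\qquad y=\frac{z_2}{1+r}.$$

A linear piece of the convex minorant with slope $z$ contributes its rise times $\varphi(z)$ to $\Pi^{\rm ns}$.

**Case 1: $z_2\le2z_1$.** Here $x\ge y$, so the minorant has a single positive slope $z$, given by

$$\frac1z=\frac{r^2}{z_1}+\frac{1-r^2}{z_2}.$$

Thus $\Pi^{\rm ns}=\varepsilon\gamma(z)/z$. With $\omega=r^2z/z_1$, the payoff (13) equals

$$\frac\varepsilon z\big[\omega\gamma(z_1)+(1-\omega)\gamma(z_2)\big],\qquad\text{where }\ \omega z_1+(1-\omega)z_2=z.$$

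As $r$ varies, $z$ covers $(z_1,z_2)$. If none of these signals strictly helps, then $\gamma$ is concave on every interval $[z_1,2z_1]$, and hence on $(0,\infty)$.

We show that this forces $H$ to be concave. Since $\gamma(0+)=0$ and $\gamma(\infty)=1$, a concave $\gamma$ is a probability mixture of the functions $\min\{1,z/t\}$ with $t>0$. Each of these is the transform (11) of the uniform distribution on $[0,t^2]$. So some concave distribution function $H'$ has the same transform as $H$.

Put $D=H-H'$ and $I(z)=\int_{z^2}^\infty D(\theta)\theta^{-3/2}d\theta$. By (11), $D(z^2)=-zI(z)/2$, and therefore $I'(z)=I(z)/z$. Thus $I(z)=kz$ and $D(z^2)=-kz^2/2$ for a constant $k$. Since $D$ is bounded, $k=0$ and $H=H'$. This proves the first two claims.

**Case 2: $z_1\to0$.** Let $H$ be unimodal with a positive mode, and take $z_2=\sqrt\beta$ as in (12). For small $z_1$ we have $x<y$, so

$$\Pi^{\rm ns}=\varepsilon\big[r\varphi(x)+(1-r)\varphi(y)\big].$$

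Write $\Gamma=\Gamma(H)$. By (12), $\varphi(y)\le\varphi(z_2)=\Gamma\varphi(0+)$. As $z_1\to0$, the limit of the ratio of (13) to $\Pi^{\rm ns}$ is therefore at least

$$\frac{r^2+(1-r^2)\Gamma}{r+(1-r)\Gamma}.$$

At $r=\sqrt\Gamma/(1+\sqrt\Gamma)$, this equals $2\sqrt\Gamma/(1+\sqrt\Gamma)$. ∎

## 6. Conclusion

We studied the value of revealing capabilities to an adversary whose investment cost is private. For patient players and independently drawn budgets, we determined the attainable payoffs, the exact condition for a benefit, and the largest possible gain. When the inverse cost is unimodal, the signaler approaches its optimum by exchanging full transparency for an investment cap. When the inverse cost has a nonincreasing density, no policy improves on secrecy at any discount factor. For every other cost distribution, some prior makes disclosure profitable even in a single round.

Two questions remain open. Theorem 4.5 bounds the largest one-shot gain under cost uncertainty but does not identify it. Our analysis also does not cover budgets that persist across rounds, where past disclosures weaken the threat of silence.
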